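# WORST-CASE CONVERGENCE OF THE TWO-POINT MODULUS-BASED MATRIX SPLITTING ITERATION METHOD WITH A SYMMETRIC POSITIVE DEFINITE SPLITTING MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two-point modulus-based matrix splitting iteration method for the linear complementarity problem, with parameter matrix $\omega I$ and a splitting $A=M-N$ such that $M$ is symmetric with spectrum in $[\lambda_1,\lambda_2]\subset(0,+\infty)$ and $\|N\|_2\le\tau$. We prove that the method converges for all such splittings if and only if $\tau<\lambda_1$ and $\omega>\tau(\lambda_1+\lambda_2)/(2\sqrt{\lambda_1\lambda_2})$. This removes the additional hypotheses of a theorem of Fang, Gu and Qiao and replaces its parameter bound by the best possible one for this class. For $0<\tau<\lambda_1<\lambda_2$, we also determine the worst-case convergence factor and the unique parameter that minimizes it. This parameter is strictly smaller than the known quasi-optimal value $\sqrt{\lambda_1\lambda_2}$. The one-point method is treated at the same time.

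**Keywords** Linear complementarity problem, matrix splitting, convergence region, convergence factor, optimal parameter.

**MSC(2010)** 65F10, 65F50, 90C33.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(A,q)$ asks for $z\in R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathrm T}(Az+q)=0. \tag{1.1}$$

It arises in quadratic programming, bimatrix games and free boundary problems [5].

Modulus-based methods solve (1.1) through an equation involving an absolute value. The idea goes back to van Bokhoven [4]. Dong and Jiang [6] added a scalar parameter, and Bai [1] combined a parameter matrix $\Omega$ with a splitting $A=M-N$. Wu and Li [16] introduced the two-sweep version, which is called the two-point modulus-based (TPMB) method in [7]. Its general, relaxed, accelerated and two-step variants were studied in [2, 11–13], where sufficient convergence conditions are given for $H_+$-matrices or positive definite matrices. A recent survey is [9].

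The work closest to ours is Theorem 3.2 of Fang, Gu and Qiao [7]. There $\Omega=\omega I$, $A$ is a P-matrix, $M$ is a symmetric positive definite M-matrix with extreme eigenvalues $\lambda_1\le\lambda_2$, and $\tau=\|\,|N|\,\|_2<\lambda_1$. It is also assumed that

$$\|\,|(\omega I+M)^{-1}(\omega I-M)|\,\|_2=\|(\omega I+M)^{-1}(\omega I-M)\|_2. \tag{1.2}$$

The TPMB method is then shown to converge for

$$\omega>\omega_L=\frac{\tau-\lambda_1+\sqrt{(\lambda_1-\tau)^2+4\lambda_2\tau}}{2}, \tag{1.3}$$

and $\sqrt{\lambda_1\lambda_2}$ is found to be quasi-optimal, in the sense that it minimizes an upper bound. Bai [1] obtained sufficient conditions of a similar kind for the one-point method, in terms of $\|M^{-1}N\|_2$. Both analyses apply the triangle inequality to a single step. To our knowledge, neither the exact parameter range nor the optimal parameter has been determined for these classes when $N\ne O$.

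In this paper we determine both. We assume only that $M$ is symmetric with spectrum in $[\lambda_1,\lambda_2]\subset(0,+\infty)$ and that $\|N\|_2\le\tau$. For $\Omega=\omega I$, the method converges for all such splittings exactly when

$$\tau<\lambda_1\quad\text{and}\quad\omega>\omega_*=\frac{\lambda_1+\lambda_2}{2\sqrt{\lambda_1\lambda_2}}\,\tau .$$

If $0<\tau<\lambda_1<\lambda_2$, then $\omega_*<\omega_L$, and $\omega_*/\omega_L\to\frac12\sqrt{\tau/\lambda_1}$ as $\lambda_2\to+\infty$. Under the same inequalities we find the exact worst-case convergence factor and its minimizer. We also obtain the exact regions when $M$ is diagonal and when $\|M^{-1}N\|_2$ is bounded instead of $\|N\|_2$. Necessity and optimality always refer to a whole class of splittings; an individual splitting may behave better.

Our upper bounds use the small-gain theorem [17] with exponential weights, which was applied to convergence rates in [3, 10]. Worst cases given by a constant feedback matrix appear in [15], and two-dimensional worst cases for the Douglas–Rachford method appear in [14]. These techniques are not ours. The new point is that, for symmetric $M$, the small-gain bound can be evaluated exactly and is attained by a complementarity problem of order two.

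Section 2 contains the definitions and two lemmas. The main results are proved in Section 3 and illustrated in Section 4, and Section 5 concludes the paper.

## 2. Preliminary

Let $A=M-N$, let $\Omega$ be a positive diagonal matrix with $\Omega+M$ nonsingular, and let $\gamma>0$. By [1], the map $z=(|x|+x)/\gamma$ is a bijection from the solutions of

$$(\Omega+M)x=Nx+(\Omega-A)|x|-\gamma q \tag{2.1}$$

onto those of (1.1). We write the two iterations based on (2.1) in one formula.

**Method 2.1.** Fix $d\in\{0,1\}$ and $x^{(0)},\dots,x^{(d)}\in R^n$. For $k\ge d$, compute

$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k-d)}|-\gamma q,\qquad z^{(k+1)}=\tfrac1\gamma\big(|x^{(k+1)}|+x^{(k+1)}\big). \tag{2.2}$$

The choice $d=1$ is the TPMB method [7, 16], and $d=0$ is the one-point method [1]. All results below hold for both values of $d$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|y\|_H=\|H^{1/2}y\|$ for a positive diagonal matrix $H$. The method is called *convergent* if, for every $q$, Eq. (2.1) has exactly one solution $x^*$ and $x^{(k)}\to x^*$ for all initial vectors. Its *convergence factor* is then the supremum of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ over all $q$ and all initial vectors. Problem (1.1) is uniquely solvable for every $q$ if and only if $A$ is a P-matrix, that is, all its principal minors are positive [5]. Hence convergence forces $A$ to be a P-matrix.

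Fix $0<\lambda_1\le\lambda_2$ and $\tau\ge0$, and put

$$g=\sqrt{\lambda_1\lambda_2},\qquad K=\frac{\lambda_1+\lambda_2}{2g}\ge1,\qquad \omega_*=K\tau,\qquad \Lambda=\operatorname{diag}(\lambda_1,\lambda_2).$$

Let $\mathcal C$ be the class of all pairs $(M,N)$ of real square matrices, of any order, such that $M$ is symmetric with spectrum in $[\lambda_1,\lambda_2]$ and $\|N\|\le\tau$. The first lemma is a form of the Kantorovich inequality (see [8]).

**Lemma 2.1.** *If $M$ is symmetric with spectrum in $[\lambda_1,\lambda_2]$, then $\|My\|\,\|y\|\le K\,y^*My$ for all complex $y$. Equality holds for $M=\Lambda$ and $y=(\sqrt{\lambda_2},\sqrt{\lambda_1})^{\mathrm T}$.*

**Proof.** Since $(M-\lambda_1I)(\lambda_2I-M)$ is positive semidefinite,
$$2g\|My\|\,\|y\|\le\|My\|^2+g^2\|y\|^2\le(\lambda_1+\lambda_2)\,y^*My.$$
The equality case follows by substitution. □

**Lemma 2.2.** *Let $E$ be diagonal with diagonal entries $\pm1$, and let $\zeta$ be a complex number with $0<|\zeta|\le1$. Suppose that*

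$$\zeta^d\big(\zeta(\Omega+M)-N\big)-(\Omega-A)E \tag{2.3}$$

*is singular. If $|\zeta|=1$, then Method 2.1 is not convergent. If it is convergent, then its factor is at least $|\zeta|$.*

**Proof.** Take a null vector $u$ of (2.3) with $\operatorname{Re}u\ne0$ and $|u_i|<1$ for all $i$. Put $x^*=E(1,\dots,1)^{\mathrm T}$, and choose $q$ so that $x^*$ solves (2.1). The vectors $x^{(k)}=x^*+\operatorname{Re}(\zeta^ku)$ have the sign pattern of $x^*$. Thus $|x^{(k)}|-|x^*|=E(x^{(k)}-x^*)$, and they satisfy (2.2). Both assertions follow, since $(\zeta/|\zeta|)^k$ has a subsequence tending to $1$. □

## 3. Main results

We begin with a criterion for arbitrary splittings. It is a small-gain theorem in the sense of [3, 17], and we include the proof. Put

$$T=(\Omega+M)^{-1}N,\qquad B=(\Omega+M)^{-1}(\Omega-A).$$

**Theorem 3.1.** *Let $0<r\le1$, and let $H$ be a positive diagonal matrix. Suppose that $\rho(T)<r$ and*

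$$\|(\Omega-A)^{\mathrm T}y\|_H<r^d\,\big\|\big(\zeta(\Omega+M)-N\big)^{\mathrm T}y\big\|_H \tag{3.1}$$

*for all complex $y\ne0$ and all $\zeta$ with $|\zeta|=r$. Then Method 2.1 is convergent, with factor less than $r$.*

**Proof.** Put
$$F(\zeta)=(\zeta I-T)^{-1}B=\big(\zeta(\Omega+M)-N\big)^{-1}(\Omega-A).$$
Condition (3.1) says that $\|H^{1/2}F(\zeta)^{\mathrm T}H^{-1/2}\|<r^d$. Transposing, we obtain
$$\eta=r^{-d}\max_{|\zeta|=r}\|H^{-1/2}F(\zeta)H^{1/2}\|<1.$$
This inequality and $\rho(T)<r$ persist when $r$ is decreased slightly. So it suffices to assume $r<1$ and prove an error bound $O(r^k)$.

Take two sequences $x^{(k)}$ and $\tilde x^{(k)}$ satisfying (2.2), and set $\varepsilon_k=x^{(k)}-\tilde x^{(k)}$ and $\delta_k=|x^{(k)}|-|\tilde x^{(k)}|$. Since $H$ is diagonal, $\|\delta_k\|_{H^{-1}}\le\|\varepsilon_k\|_{H^{-1}}$. By (2.2),

$$r^{-k}\varepsilon_{k+d}=(T/r)^k\varepsilon_d+\sum_{j=0}^{k-1}\big(r^{-(k-j)}T^{k-j-1}B\big)\,r^{-j}\delta_j,\qquad k\ge0. \tag{3.2}$$

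The kernel $r^{-l}T^{l-1}B$, $l\ge1$, is absolutely summable, and its Fourier series is $F(re^{\mathrm it})$. By Parseval's identity, convolution with this kernel has norm at most $\eta r^d$ on the square summable sequences with vector norm $\|\cdot\|_{H^{-1}}$.

Let $S_m^2=\sum_{k=0}^m r^{-2k}\|\varepsilon_k\|_{H^{-1}}^2$. Taking the $\ell^2$-norm of (3.2) over $0\le k\le m$ gives

$$r^d\big(S_m-\|\varepsilon_0\|_{H^{-1}}\big)\le C+\eta r^dS_m,$$

where $C$ does not depend on $m$ because $\rho(T/r)<1$. Hence $S_m$ is bounded, and $\varepsilon_k=O(r^k)$.

The choice $\tilde x^{(k)}=x^{(k+1)}$ shows that $x^{(k)}$ converges, with error $O(r^k)$, to a solution of (2.1). The choice of two constant sequences shows that this solution is unique. □

**Remark 3.1.** The convergence statements of [7] rest on Lemma 3.1 of that paper, each of whose conditions implies $\rho(|T|+|B|)<1$. This inequality is covered by Theorem 3.1 with $r=1$. Indeed, it gives $\rho(T)<1$ and $\rho(G)<1$ for $G=(I-|T|)^{-1}|B|\ge O$, and $|F(\zeta)|\le G$ for $|\zeta|=1$. Choose positive vectors $u,v$ with $Gu<u$ and $G^{\mathrm T}v<v$. For $H=\operatorname{diag}(u_i/v_i)$, Schur's test gives $\|H^{-1/2}GH^{1/2}\|<1$, and (3.1) follows.

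From now on $\Omega=\omega I$ with $\omega>0$. Our first main result gives the exact convergence regions.

**Theorem 3.2.** *Let $0<\lambda_1\le\lambda_2$ and $\tau,\theta\ge0$.*

*(i) Method 2.1 is convergent for every pair in $\mathcal C$ if and only if $\tau<\lambda_1$ and $\omega>K\tau$.*

*(ii) It is convergent for every pair in $\mathcal C$ with diagonal $M$ if and only if $\tau<\lambda_1$ and $\omega>\tau$.*

*(iii) It is convergent for every pair $(M,N)$ such that $M$ is symmetric with spectrum in $[\lambda_1,\lambda_2]$ and $\|M^{-1}N\|\le\theta$ if and only if $K\theta<1$ and $\omega>\theta\lambda_2$.*

**Proof.** (I) *Sufficiency.* In cases (i) and (ii), $\|T\|\le\tau/(\omega+\lambda_1)<1$. In case (iii), $\|T\|\le\theta<1$. It remains to verify (3.1) with $r=1$.

Let $H$ be a positive diagonal matrix commuting with $M$, let $|\zeta|=1$, and put $w=N^{\mathrm T}y$. The difference of the squares of the right and left sides of (3.1) is

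$$\|\zeta(\omega I+M)y-w\|_H^2-\|(\omega I-M)y+w\|_H^2=4\omega\,y^*HMy-2\operatorname{Re}(w^*h),$$

where $h=(1+\zeta)\omega Hy+(\zeta-1)HMy$. The number $y^*H^2My$ is real, while $(1+\bar\zeta)(\zeta-1)=\zeta-\bar\zeta$ is purely imaginary. Hence

$$\|h\|^2=|1+\zeta|^2\omega^2\|Hy\|^2+|1-\zeta|^2\|HMy\|^2.$$

Since $|1+\zeta|^2+|1-\zeta|^2=4$, condition (3.1) holds if

$$\omega\,y^*HMy>\|w\|\max\{\omega\|Hy\|,\ \|HMy\|\}\qquad\text{for all }y\ne0. \tag{3.3}$$

For (i), take $H=I$. We have $\|w\|\le\tau\|y\|$, and Lemma 2.1 gives
$$\tau\|y\|^2<y^*My,\qquad \tau\|y\|\,\|My\|\le K\tau\,y^*My<\omega\,y^*My.$$
Thus (3.3) holds.

For (ii), take $H=M^{-1}$. The left side of (3.3) is $\omega\|y\|^2$, and the right side is at most $\tau\max\{\omega/\lambda_1,1\}\|y\|^2<\omega\|y\|^2$.

For (iii), take $H=I$. Now $\|w\|=\|(M^{-1}N)^{\mathrm T}My\|\le\theta\|My\|$, and (3.3) follows from
$$\theta\|My\|\,\|y\|\le K\theta\,y^*My<y^*My,\qquad \theta\|My\|^2\le\theta\lambda_2\,y^*My<\omega\,y^*My.$$

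(II) *Necessity.* If $\tau\ge\lambda_1$, the scalar pair $M=N=\lambda_1$ gives $A=0$, which is not a P-matrix. So $\tau<\lambda_1$ is necessary in (i) and (ii).

For $\zeta=-1$ and $E=(-1)^dJ$, the matrix (2.3) is, up to sign,

$$(\omega I+N)(I+J)+M(I-J). \tag{3.4}$$

It vanishes for the scalars $J=1$ and $N=-\omega$. By Lemma 2.2, the choice $M=\lambda_1$ shows that $\omega>\tau$ is necessary in (ii), and the choice $M=\lambda_2$ shows that $\omega>\theta\lambda_2$ is necessary in (iii).

Next define $\psi\in[0,\pi/2)$ by $\cos\psi=1/K$, and put

$$M_0=\begin{pmatrix}g\cos\psi&-g\sin\psi\\-g\sin\psi&\lambda_1+\lambda_2-g\cos\psi\end{pmatrix},\qquad N_0=-\omega\cos\psi\begin{pmatrix}0&\sin\psi\\0&\cos\psi\end{pmatrix}. \tag{3.5}$$

The matrix $M_0$ has trace $\lambda_1+\lambda_2$ and determinant $g^2$, so its eigenvalues are $\lambda_1$ and $\lambda_2$. Also $\|N_0\|=\omega/K$. Hence $(M_0,N_0)\in\mathcal C$ whenever $\omega\le K\tau$. For $J=\operatorname{diag}(-1,1)$, the columns of (3.4) are

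$$2g\begin{pmatrix}\cos\psi\\-\sin\psi\end{pmatrix}\quad\text{and}\quad-2\omega\sin\psi\begin{pmatrix}\cos\psi\\-\sin\psi\end{pmatrix}.$$

They are parallel, so the method is not convergent by Lemma 2.2. This proves (i).

Finally, suppose $K\theta\ge1$. Let $e_1=(1,0)^{\mathrm T}$, $M=M_0$ and $N=(Kg)^{-1}M_0^2e_1e_1^{\mathrm T}$. Since $\|M_0e_1\|=g$, we have $\|M^{-1}N\|=1/K\le\theta$. The $(1,1)$ entry of $A$ is $g/K-g^2/(Kg)=0$, so $A$ is not a P-matrix. This proves (iii). □

**Remark 3.2.** (i) Since $\|N\|\le\|\,|N|\,\|$, Theorem 3.2(i) contains the convergence assertion of [7, Theorem 3.2]. It needs neither (1.2) nor the M-matrix property of $M$. If $0<\tau<\lambda_1<\lambda_2$, then $\omega_*<\omega_L$. Indeed, $\omega_L$ is the positive root of $\omega^2+(\lambda_1-\tau)\omega-\lambda_2\tau$, and the value of this polynomial at $K\tau$ is at most $\tau(K^2\lambda_1-\lambda_2)<0$.

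(ii) Let $\tau<\lambda_1<\lambda_2$ and $\omega\le\omega_*$. In (3.5), both $M_0$ and $M_0-N_0$ are positive definite with nonpositive off-diagonal entries, so they are M-matrices. Moreover, $\|\,|N_0|\,\|=\|N_0\|$. Thus the threshold cannot be lowered by restoring these hypotheses of [7]; we make no such claim about (1.2). Both entries of the null vector of (3.4) are nonzero, so $z^{(k)}$ oscillates as well as $x^{(k)}$.

(iii) The one-step estimate in terms of $\theta$, of the kind used in [1], is
$$\|(\omega I+M)^{-1}(\omega I-M)\|+2\theta\|(\omega I+M)^{-1}M\|<1.$$
When $\lambda_1$ and $\lambda_2$ are eigenvalues of $M$, it requires $\omega>\theta\lambda_2$ and $\omega(\theta\lambda_2-\lambda_1)<(1-\theta)\lambda_1\lambda_2$, which forces $\theta<\sqrt{\lambda_1/\lambda_2}$. Theorem 3.2(iii) has no upper bound on $\omega$ and allows all $\theta<2\sqrt{\lambda_1\lambda_2}/(\lambda_1+\lambda_2)$.

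**Remark 3.3.** If $\tau>\lambda_1$, then for every $\omega$ the method fails even for some pair in $\mathcal C$ whose $A$ is a P-matrix. Let $\Pi$ be a signed cyclic shift of order $n$ with $\Pi^n=-I$, and take $M=\lambda_1I$ and $N=t\Pi$ with $0\le t\le\tau$. The proper principal minors of $A$ are powers of $\lambda_1$, and $\det A=\lambda_1^n+t^n>0$. With $E=I$, the matrix (2.3) is singular at the roots of
$$(\omega+\lambda_1)\zeta^{d+1}-\nu\zeta^d-(\omega-\lambda_1+\nu),\qquad \nu=te^{\mathrm i\pi/n}.$$
For $t=0$, all roots lie in the open unit disc. For $\nu=\tau$, the polynomial is negative at $\zeta=1$ and so has a root larger than $1$. Thus, for large $n$ and $t=\tau$, some root lies outside the closed unit disc. An intermediate $t$ gives a root on the unit circle, and Lemma 2.2 applies.

We now turn to the speed of convergence, assuming $0<\tau<\lambda_1$. For $\omega>\omega_*$, let $R(\omega)$ be the supremum of the convergence factors over $\mathcal C$. For $0<r\le1$, $\omega>0$, $\sigma=\pm1$ and $0\le s\le1$, put $\alpha=r^{d+1}$, $\beta=r^d$ and

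$$\begin{aligned}
P(\lambda)&=\alpha^2(\omega+\lambda)^2-(\omega-\lambda)^2-(1-\beta^2)\tau^2,\\
Q_\sigma(\lambda)&=\omega-\lambda+\sigma\alpha\beta(\omega+\lambda),\\
\Phi_\sigma(s)&=(1-s)P(\lambda_1)+sP(\lambda_2)-2\tau\sqrt{(1-s)Q_\sigma(\lambda_1)^2+sQ_\sigma(\lambda_2)^2},\\
\varphi(r,\omega)&=\min_{\sigma,\,s}\Phi_\sigma(s).
\end{aligned}$$

The function $\varphi$ is continuous. For symmetric $M$, $\|y\|=1$, $|\xi|=1$ and any vector $w$, expanding the squares gives

$$\begin{aligned}
&\beta^2\|r\xi(\omega I+M)y-w\|^2-\|(\omega I-M)y+w\|^2\\
&\quad=y^*P(M)y+(1-\beta^2)(\tau^2-\|w\|^2)-2\operatorname{Re}\,w^*\big[\omega I-M+\alpha\beta\xi(\omega I+M)\big]y.
\end{aligned} \tag{3.6}$$

We shall also use the scalar identity

$$P(\lambda)-2\tau\big(|\omega-\lambda|+\alpha\beta(\omega+\lambda)\big)=\big(\alpha(\omega+\lambda)-\beta\tau\big)^2-\big(|\omega-\lambda|+\tau\big)^2. \tag{3.7}$$

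**Lemma 3.1.** *Let $0<\tau<\lambda_1$, $\omega>0$ and $r_0=\tau/(\omega+\lambda_1)$.*

*(i) $\varphi(r,\omega)$ is the minimum of*
$$\beta^2\|\sigma r(\omega I+\Lambda)y-w\|^2-\|(\omega I-\Lambda)y+w\|^2$$
*over $\sigma=\pm1$ and $y,w\in R^2$ with $\|y\|=1$ and $\|w\|\le\tau$.*

*(ii) $\varphi(\cdot,\omega)$ is negative on $(0,r_0]$ and strictly increasing on $[r_0,1]$. Moreover, $\varphi(1,\omega)>0$ if and only if $\omega>\omega_*$.*

*(iii) $\varphi(r,\omega)=\min\{\Phi_+(0),\ \min_s\Phi_-(s)\}$.*

**Proof.** (i) By (3.6), the minimum over $w$ is attained at a vector of length $\tau$ in the direction of $Q_\sigma(\Lambda)y$. Its value is $\Phi_\sigma(y_2^2)$.

(ii) The left side of (3.7) at $\lambda=\lambda_1$ is $\min_\sigma\Phi_\sigma(0)$. For $r\le r_0$ it is negative, because $0\le\beta\tau-\alpha(\omega+\lambda_1)<\tau$.

For $r>r_0$, the derivative of $\|\sigma r(\omega I+\Lambda)y-w\|^2$ with respect to $r$ is at least
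$$2\|(\omega I+\Lambda)y\|\big(r(\omega+\lambda_1)-\tau\big)>0.$$
Thus each function minimized in (i) is strictly increasing on $[r_0,1]$, and so is their minimum over a compact set.

At $r=1$, with $\|y\|=1$ and $s=y_2^2$, we have
$$\Phi_+(s)=4\omega(y^{\mathrm T}\Lambda y-\tau)>0,\qquad \Phi_-(s)=4(\omega\,y^{\mathrm T}\Lambda y-\tau\|\Lambda y\|).$$
The last assertion now follows from Lemma 2.1.

(iii) Put $\Sigma=\lambda_1+\lambda_2+2\omega$ and $\Delta=\lambda_1+\lambda_2-2\omega$. Then

$$\begin{aligned}
P(\lambda_2)-P(\lambda_1)&=(\lambda_2-\lambda_1)(\alpha^2\Sigma-\Delta),\\
Q_+(\lambda_2)^2-Q_+(\lambda_1)^2&=(\lambda_2-\lambda_1)(1-\alpha\beta)(\Delta-\alpha\beta\Sigma).
\end{aligned}$$

Suppose $\Delta\le\alpha^2\Sigma$. Since $\alpha\le\beta$, the first difference is nonnegative and the second is nonpositive. Hence $\Phi_+(s)\ge\Phi_+(0)$.

Suppose $\Delta>\alpha^2\Sigma$. Then $P(\lambda_2)\le P(\lambda_1)$ and $|\omega-\lambda_1|\le\lambda_2-\omega$. For $i=1,2$ we get
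$$|Q_+(\lambda_i)|\le\lambda_2-\omega+\alpha\beta(\omega+\lambda_2)=|Q_-(\lambda_2)|.$$
Hence $\Phi_+(s)\ge\Phi_-(1)$. □

**Theorem 3.3.** *Let $0<\tau<\lambda_1\le\lambda_2$ and $\omega>\omega_*$. Then $R(\omega)$ is the unique zero of $\varphi(\cdot,\omega)$ in $(0,1)$. The supremum is attained by a pair of order two in which $N$ has rank at most one.*

**Proof.** By Lemma 3.1(ii), there is a unique zero $r_*$, and $r_*>r_0$.

(I) *Upper bound.* Let $(M,N)\in\mathcal C$ and $r_*<r\le1$. Then $\rho(T)\le r_0<r$. Take a complex unit vector $y$ and $|\xi|=1$, and put $w=N^{\mathrm T}y$, so that $\|w\|\le\tau$.

Since $M$ is symmetric, the quantity $\|[\omega I-M+\alpha\beta\xi(\omega I+M)]y\|^2$ is an affine function of $\operatorname{Re}\xi$. It is therefore largest at $\xi=1$ or $\xi=-1$. Hence (3.6) is at least

$$\min_\sigma\big\{y^*P(M)y-2\tau\|Q_\sigma(M)y\|\big\}.$$

Write $y^*My=(1-s)\lambda_1+s\lambda_2$ with $s\in[0,1]$. On $[\lambda_1,\lambda_2]$, the concave function $P$ lies above its chord, and the convex function $Q_\sigma^2$ lies below its chord. Consequently,

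$$y^*P(M)y\ge(1-s)P(\lambda_1)+sP(\lambda_2),\qquad \|Q_\sigma(M)y\|^2\le(1-s)Q_\sigma(\lambda_1)^2+sQ_\sigma(\lambda_2)^2.$$

So (3.6) is at least $\varphi(r,\omega)>0$, which is (3.1) with $H=I$ and $\zeta=r\xi$. By Theorem 3.1, the factor is less than $r$. Letting $r\downarrow r_*$ gives $R(\omega)\le r_*$.

(II) *Lower bound.* Let $(\sigma,y,w)$ attain the minimum in Lemma 3.1(i) at $r=r_*$, and put $\zeta=\sigma r_*$. The real vectors

$$h_1=(\omega I-\Lambda)y+w,\qquad h_2=\zeta^d\big(\zeta(\omega I+\Lambda)y-w\big)$$

have the same length. So $Vh_1=h_2$, where $V$ is the identity or a Householder reflection. Write $V=U^{\mathrm T}EU$, with $U$ orthogonal and $E$ diagonal with entries $\pm1$. Define

$$M=U\Lambda U^{\mathrm T},\qquad N=Uyw^{\mathrm T}U^{\mathrm T}.$$

Then $(M,N)\in\mathcal C$ and $N^{\mathrm T}Uy=Uw$. The transpose of (2.3) maps $Uy$ to $Uh_2-EUh_1=0$. By Lemma 2.2, the factor of this pair is at least $r_*$. □

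Theorem 3.3 allows us to optimize the convergence factor itself rather than an upper bound. For $\omega\ge\lambda_1$, let $R_1(\omega)$ be the positive root of

$$r^{d+1}(\omega+\lambda_1)=\omega-\lambda_1+(1+r^d)\tau. \tag{3.8}$$

Explicitly,

$$R_1(\omega)=\frac{\omega-\lambda_1+2\tau}{\omega+\lambda_1}\quad(d=0),\qquad R_1(\omega)=\frac{\tau+\sqrt{(2\omega+\tau)^2-4\lambda_1(\lambda_1-\tau)}}{2(\omega+\lambda_1)}\quad(d=1).$$

Since $0<\tau<\lambda_1$, we have $r_0<R_1(\omega)<1$. Implicit differentiation of (3.8) shows that $R_1$ is strictly increasing.

For $\lambda_1<\omega\le g$, evaluate $\alpha$, $\beta$ and $P$ at $r=R_1(\omega)$, and define

$$a=\omega-\lambda_1,\qquad b=\alpha\beta(\omega+\lambda_1),\qquad c=\lambda_2-\omega+\alpha\beta(\omega+\lambda_2),\qquad v=\min\{c,(\sqrt a+\sqrt b)^2\},$$

$$\Psi(\omega)=P(\lambda_2)-\tau\Big(v+\frac{c^2}{v}\Big). \tag{3.9}$$

**Theorem 3.4.** *Let $0<\tau<\lambda_1<\lambda_2$. The function $\Psi$ has exactly one zero $\omega_o$ in $(\lambda_1,g)$. It is negative to the left of $\omega_o$ and positive to the right, and $\omega_o>\omega_*$. Moreover,*

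*(i) $R$ is strictly decreasing on $(\omega_*,\omega_o]$;*

*(ii) $R=R_1$ on $[\omega_o,+\infty)$, where it is strictly increasing.*

*Hence $\omega_o$ is the unique optimal parameter for $\mathcal C$, and $\omega_o<\sqrt{\lambda_1\lambda_2}$.*

**Proof.** By Lemma 3.1(ii) and Theorem 3.3, the function $R$ is continuous, and $\varphi(r,\omega)$ has the sign of $r-R(\omega)$ for $\omega>\omega_*$. For $\omega\ge\lambda_1$, identity (3.7) shows that $\Phi_+(0)=0$ exactly when $r=R_1(\omega)$. Thus $R\ge R_1$ wherever both are defined. Consider the closed set

$$\mathcal Z=\{\omega\ge\lambda_1:\ \varphi(R_1(\omega),\omega)=0\}.$$

Since $R_1<1$, Lemma 3.1(ii) shows that $\mathcal Z$ consists exactly of the points $\omega\ge\lambda_1$ with $\omega>\omega_*$ and $R(\omega)=R_1(\omega)$. We proceed in three steps.

(I) *The set $\mathcal Z$ and the sign of $\Psi$.* Let $\lambda_1<\omega\le g$ and $r=R_1(\omega)$. Since $\omega<(\lambda_1+\lambda_2)/2$, we have
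$$|a-b|<a+b\le v\le c.$$
Also $P(\lambda_1)=2\tau(a+b)$, $Q_-(\lambda_1)=a-b$ and $Q_-(\lambda_2)=-c$. Put

$$\Psi_1=P(\lambda_1)-\tau\Big(v+\frac{(a-b)^2}{v}\Big)=\frac\tau v\big(v-(\sqrt a-\sqrt b)^2\big)\big((\sqrt a+\sqrt b)^2-v\big)\ge0.$$

The inequality $2\sqrt X\le v+X/v$ gives
$$\Phi_-(s)\ge(1-s)\Psi_1+s\Psi(\omega).$$
Equality holds at the point $s_0\in(0,1]$ defined by $(1-s_0)(a-b)^2+s_0c^2=v^2$. If $v=c$ then $s_0=1$, and otherwise $\Psi_1=0$. In both cases
$$\Phi_-(s_0)=s_0\Psi(\omega). \tag{3.10}$$
By Lemma 3.1(iii), it follows that $\omega\in\mathcal Z$ if and only if $\Psi(\omega)\ge0$.

At $\omega=\lambda_1$ and $r=R_1(\omega)$, identities (3.7) and (3.8) give
$$\Phi_-(1)=\big(\tau+\alpha(\lambda_2-\lambda_1)\big)^2-(\tau+\lambda_2-\lambda_1)^2<0.$$
So $\lambda_1\notin\mathcal Z$.

At $\omega=g$, put $\ell=\sqrt{\lambda_2/\lambda_1}>1$. Then $\omega+\lambda_2=\ell(\omega+\lambda_1)$ and $\lambda_2-\omega=\ell(\omega-\lambda_1)$. Hence $c=\ell(a+b)$ and $P(\lambda_2)\ge\ell^2P(\lambda_1)$. Since $v+c^2/v$ decreases on $(0,c]$ and $v\ge a+b$,
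$$\Psi(g)\ge2\tau\ell^2(a+b)-\tau(1+\ell^2)(a+b)>0.$$

Therefore $\omega_o=\min\mathcal Z$ lies in $(\lambda_1,g)$ and exceeds $\omega_*$. Moreover, $\Psi<0$ on $(\lambda_1,\omega_o)$ and $\Psi(\omega_o)=0$.

(II) *If $r=R(\omega)$ and $\Phi_-(s)=0$, then $\partial_\omega\Phi_-(s)>0$, the derivative being taken with $r$ and $s$ fixed.* Put
$$y=(\sqrt{1-s},\sqrt s)^{\mathrm T},\qquad \mu_1=y^{\mathrm T}\Lambda y,\qquad \mu_2=\|\Lambda y\|^2,$$
$$f=Q_-(\Lambda)y=(1-\alpha\beta)\omega y-(1+\alpha\beta)\Lambda y.$$
Since $\Phi_+(s)\ge0=\Phi_-(s)$, we have
$$0\ge\|Q_+(\Lambda)y\|^2-\|f\|^2=4\alpha\beta(\omega^2-\mu_2).$$
Thus $\mu_2\ge\omega^2$ and $\omega\mu_1\le\omega\sqrt{\mu_2}\le\mu_2$. It follows that
$$f^{\mathrm T}\Lambda y=(1-\alpha\beta)\omega\mu_1-(1+\alpha\beta)\mu_2<0.$$
In particular $f\ne0$, so

$$\Phi_-=-(1-\alpha^2)(\omega^2+\mu_2)+2(1+\alpha^2)\omega\mu_1-(1-\beta^2)\tau^2-2\tau\|f\|$$

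is continuously differentiable near $(s,\omega)$. Differentiating, we obtain

$$\omega\,\partial_\omega\Phi_--\Phi_-=(1-\alpha^2)(\mu_2-\omega^2)+(1-\beta^2)\tau^2-2\tau(1+\alpha\beta)\frac{f^{\mathrm T}\Lambda y}{\|f\|}>0,$$

which proves the claim.

(III) *Monotonicity.* Let $\omega>\omega_*$, $\omega\notin\mathcal Z$ and $r=R(\omega)$. Then $\Phi_+(0)>0$. For $\omega\ge\lambda_1$ this holds because $r\ne R_1(\omega)$. For $\omega<\lambda_1$ it holds because $\Phi_+(0)>\Phi_-(0)\ge0$.

Keep $r$ fixed and increase $\omega$ by a small $\epsilon>0$. Near the compact set of zeros of $\Phi_-$ in $[0,1]$, the function $\Phi_-$ becomes positive by (II). Elsewhere it stays positive by continuity, and so does $\Phi_+(0)$. Lemma 3.1(iii) gives $\varphi(r,\omega+\epsilon)>0$, that is, $R(\omega+\epsilon)<R(\omega)$ for all small $\epsilon>0$. Since $R$ is continuous, it is strictly decreasing on every subinterval of $(\omega_*,+\infty)$ whose interior misses $\mathcal Z$. This proves (i).

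Suppose that some $\omega>\omega_o$ is not in $\mathcal Z$, and let $\omega'$ be the largest point of $\mathcal Z$ below it. Then
$$R(\omega)<R(\omega')=R_1(\omega')<R_1(\omega),$$
contrary to $R\ge R_1$. Thus $\mathcal Z=[\omega_o,+\infty)$, which proves (ii) and gives $\Psi\ge0$ on $[\omega_o,g]$.

Finally, suppose $\Psi(\omega)=0$ for some $\omega\in(\omega_o,g)$. By (3.10) and (II), $\varphi(R(\omega),\omega-\epsilon)<0$ for small $\epsilon>0$. Then $R(\omega-\epsilon)>R(\omega)$, contrary to (ii). □

**Corollary 3.1.** *Fix $0<\tau<\lambda_1$ and let $\lambda_2\to+\infty$. Then*

$$\frac{\omega_*}{\omega_L}\to\frac12\sqrt{\frac{\tau}{\lambda_1}},\qquad \omega_o\sim\sqrt{\lambda_2\Big(\lambda_1-\frac{3\tau}{4}\Big)},\qquad \frac{\ln R(\omega_o)}{\ln R(g)}\to\Big(1-\frac{3\tau}{4\lambda_1}\Big)^{-1/2}.$$

**Proof.** The first limit follows from $\omega_L\sim\sqrt{\lambda_2\tau}$. At $r=R_1(\omega)$, Eq. (3.8) gives

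$$(1-\alpha)\omega=(1+\alpha)\lambda_1-(1+\beta)\tau\to2(\lambda_1-\tau)\qquad(\omega\to+\infty). \tag{3.11}$$

Take $\omega=t\sqrt{\lambda_2}$ with $t\in(0,\sqrt{\lambda_1})$ fixed. Then $c\sim2\lambda_2$, $v\sim4\omega$ and
$$P(\lambda_2)=4\omega\lambda_2-(1-\alpha^2)(\omega+\lambda_2)^2-(1-\beta^2)\tau^2.$$
Therefore
$$\lambda_2^{-3/2}\,\Psi(\omega)\to4t-\frac{4(\lambda_1-\tau)}{t}-\frac{\tau}{t}=\frac4t\Big(t^2-\lambda_1+\frac{3\tau}4\Big).$$
The sign statement in Theorem 3.4 now yields the formula for $\omega_o$. By (3.11), $-\ln R_1(\omega)\sim2(\lambda_1-\tau)/((d+1)\omega)$. Since $R=R_1$ at both $\omega_o$ and $g$, the last limit follows. □

**Remark 3.4.** (i) For $N=O$, the optimal parameter is $g$ [6]. When $\tau>0$ and $\lambda_2$ is large, Corollary 3.1 shows that $\omega_o$ improves the worst-case asymptotic rate by a factor that approaches $2$ as $\tau$ approaches $\lambda_1$. If $4\lambda_1/7<\tau<\lambda_1$ and $\lambda_2$ is large enough, then $\omega_o<\omega_L$, so the optimal parameter lies outside the interval (1.3).

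(ii) On $\mathcal C$, the one-point and two-point methods have the same convergence region. By Lemma 3.1(i), the function $\varphi$ for $d=1$ does not exceed the one for $d=0$. So the worst-case factor of the two-point method is never the smaller of the two.

## 4. Numerical examples

Both examples concern the TPMB method. The decimal values are evaluations of the formulas in Section 3, not measurements from computer runs.

**Example 4.1.** Let $\lambda_1=25$, $\lambda_2=225$ and $\tau=15$, so that $\omega_*=25$. For $\omega=25$, the pair (3.5) is

$$M=\begin{pmatrix}45&-60\\-60&205\end{pmatrix},\qquad N=\begin{pmatrix}0&-12\\0&-9\end{pmatrix},\qquad A=\begin{pmatrix}45&-48\\-60&214\end{pmatrix}.$$

With $\gamma=1$ and $q=(-450,1400)^{\mathrm T}$, the solution of (1.1) is $z^*=(10,0)^{\mathrm T}$. Substitution in (2.2) shows that the iterates starting from $x^{(0)}=(9,-1)^{\mathrm T}$ and $x^{(1)}=(1,-31)^{\mathrm T}$ alternate between these two vectors. Thus $z^{(k)}$ alternates between $(18,0)^{\mathrm T}$ and $(2,0)^{\mathrm T}$. For every $\omega>25$, the method converges on the whole class by Theorem 3.2(i). Table 1 compares the two sets of results.

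**Table 1.** Parameters for $\lambda_1=25$, $\lambda_2=225$, $\tau=15$

| | Lower bound on $\omega$ | Recommended $\omega$ | Worst-case factor $R$ at that $\omega$ |
|---|---|---|---|
| [7, Theorem 3.2] | $\approx53.3$ | $75$ | $\approx0.885$ |
| Theorems 3.2–3.4 | $25$ | $\approx56.4$ | $\approx0.853$ |

**Example 4.2.** Consider the test matrix $A(1,0,1)$ of [7, Example 4.1]. It is the block tridiagonal matrix $\operatorname{Tridiag}(-I,S,-I)$ of order $900$, where $S$ is tridiagonal of order $30$, with diagonal $6,7,6,7,\dots$ and off-diagonal entries $-1$. Let $M$ be its block diagonal part. Then

$$\tau=2\cos\frac{\pi}{31}\approx1.9897,\qquad \lambda_{1},\lambda_2=6.5\mp\sqrt{0.25+\tau^2}\approx4.4484,\ 8.5516.$$

Hence $\omega_L\approx3.075$ and $\omega_*\approx2.097$. According to [7, Table 1], condition (1.2) fails at seven of the eleven sampled parameters. At $\omega=\omega_L$, that table also reports $\rho(|T|+|B|)=1.02$, although the iteration reached the tolerance. Theorem 3.2(i) proves convergence for every $\omega>\omega_*$, every $q$ and all initial vectors, and so it covers all these cases.

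## 5. Concluding remarks

For $\Omega=\omega I$, we have determined the exact convergence region of the one-point and two-point modulus-based methods over the splittings in which $M$ is symmetric with spectrum in $[\lambda_1,\lambda_2]$ and $\|N\|_2\le\tau$. When $0<\tau<\lambda_1<\lambda_2$, we have also determined the worst-case convergence factor and the optimal parameter. Theorem 3.1 remains valid for nonsymmetric $M$, but our sharpness proofs use symmetry to reduce to real values of $\zeta$. We do not determine the exact region for nonsymmetric $M$.
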